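# Normalized Features Save Half a Parameter: Worst-Case Minimax Regret with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online learner predicts $T$ binary labels from $d$-dimensional features known in advance. Its regret is its logarithmic loss in excess of that of the best expert $p(\langle \mathbf w|\mathbf x\rangle)$. When the weights are unbounded, the worst features in a cube or a ball force regret $d\log T+O(1)$. We ask whether the shape of the feature domain matters, and find that it does. On the unit sphere of any norm, and likewise in the model with an intercept, the worst-case minimax regret for fixed $d$ is**

$$\Big(d-\frac12\Big)\log T+\log\frac{\pi}{2\sqrt2\,\Gamma(d+\frac12)}+o(1).$$

**The formula is the same for logistic and probit experts. If the feature lengths range over a compact subset of $(0,\infty)$, only the factor $\pi$ changes. The proof weights the cells of a random hyperplane arrangement and controls each weight by the distance to a splittable label sequence. The constant comes from an exact counting identity that does not depend on the design.**

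## I. Introduction

Consider a learner who is given features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$ from a domain $\mathcal M\subset\mathbb R^d$ and then sees labels $y_t\in\{-1,1\}$ one at a time. Before each label it announces a probability, and afterwards it pays the logarithmic loss. It competes with the class

$$\mathcal H=\{\mathbf x\mapsto p(\langle\mathbf w|\mathbf x\rangle):\ \mathbf w\in\mathbb R^d\},$$

in which the weights are not restricted. The smallest excess loss that can be guaranteed against all label sequences is the *fixed design minimax regret* $r_T^*(\mathcal H|\mathbf x^T)$. We study its largest value over the domain,

$$r_T^*(\mathcal M)=\sup_{\mathbf x^T\in\mathcal M^T}r_T^*(\mathcal H|\mathbf x^T).$$

Drmota, Jacquet, Wu and Szpankowski [8] take $\mathcal M$ to be a compact manifold, with the cube and the sphere as their two examples. They obtain the lower bound $(d-1)\log T+O(1)$ by counting *splittable* (linearly separable) label sequences. For logistic experts, the best known upper bound valid for all designs is $d\log T+O(1)$ [2]. Neither bound distinguishes the two domains.

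Is the sphere as hard as the cube? One might expect so, since normalizing the features leaves the splittable sequences unchanged, and unbounded weights absorb any common scale.

*a) Our Contribution:* The sphere is easier by exactly half a parameter. Fix $d\ge2$, a norm, and a nonempty compact set $A\subset(0,\infty)$, and let $\mathcal M_A=\{\mathbf x:\|\mathbf x\|\in A\}$. Theorem 3 shows that

$$r_T^*(\mathcal M_A)=\Big(d-\frac12\Big)\log T+\log\frac{J(A)}{2\sqrt2\,\Gamma(d+\frac12)}+o(1),\tag{1}$$

where $J(A)$ is the supremum of the one-dimensional Jeffreys integrals available with lengths in $A$. For a sphere, $J(A)=\pi$ regardless of the link. The same value results for arbitrary features when the model has an intercept. Thus, with an intercept, no design attains the general bound $d\log T$.

In the extremal design, $d-1$ parameters select change points and cost $\log T$ each. The remaining parameter fits a biased coin to a tight cluster of features and costs $\frac12\log T$. The main work is to show that no design does better, even in the constant. Our argument for the constant uses compactness and gives no rate for the $o(1)$ term.

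*b) Related Work:* Regular models with bounded parameters have regret $\frac d2\log T+O(1)$ [14]. For unbounded weights, bounds of order $d\log T$ were given in [8], [13]. The papers [7], [9], [10] follow the regret as the weight radius grows, with precise results for random features.

The closest work is by Chardon, Pathak and Zhivotovskiy [2]. Using hyperplane arrangements, they bound the logistic Shtarkov sum by $\sum_{i\le d}\binom Ti$, and they show sharpness for unrestricted features. Their bound is what (6) below gives when all weights are replaced by one. Vandermonde designs appear in [2], and geometrically spaced features appear in Dowty's study of Fisher volumes [6]. Our construction combines the two.

Our upper bound uses the zone theorem [11], Clarkson–Shor sampling [4], the binomial inversion of [3], [12], and a mass transport argument in the style of [1].

## II. Problem Formulation

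Let $p$ be a twice continuously differentiable distribution function with $p'>0$ and $p(-z)=1-p(z)$. Put

$$\ell=-\log p,\qquad g=-\ell'=\frac{p'}p,\qquad I=\frac{(p')^2}{p(1-p)}.$$

We assume that

$$0\le\ell''(z)\le C\min\Big\{1,\ \sqrt{g(z)},\ \frac{1+\ell(z)}{z^2}\Big\}.\tag{2}$$

In particular, $g$ is nonincreasing and tends to $0$ at $+\infty$, and $p'\le g(0)$.

For the logistic function, (2) follows from $g=1-p$ and $\ell''=p(1-p)$. For the probit function, $\ell''=g\cdot(z+g)\in(0,1)$. Here (2) follows from $g\ge g(0)$ and $\ell\ge z^2/2$ when $z\le0$, and from the Gaussian decay of $g$ when $z\ge0$.

For a probability measure $\nu$ on $A$, define

$$J(\nu)=\int_{\mathbb R}\Big(\int a^2I(as)\,\nu(da)\Big)^{1/2}ds,\qquad J(A)=\sup_\nu J(\nu).$$

If $A$ is a single point, then $J(A)=\int_0^1(p(1-p))^{-1/2}dp=\pi$.

Write $y=y^T$ and $z_t(\mathbf w)=\langle\mathbf w|\mathbf x_t\rangle$, and let

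$$P(y|\mathbf w)=\prod_{t=1}^Tp(y_tz_t(\mathbf w)),\qquad P^*(y)=\sup_{\mathbf w}P(y|\mathbf w).$$

By Shtarkov's theorem [15],

$$r_T^*(\mathcal H|\mathbf x^T)=\log S_T(\mathbf x^T),\qquad S_T(\mathbf x^T)=\sum_yP^*(y).$$

A sequence $y$ is *splittable* if some $\mathbf w$ has $y_tz_t(\mathbf w)>0$ for all $t$. We write $\Delta(y)$ for the Hamming distance from $y$ to the nearest splittable sequence.

A design is in *general position* if every $d$ of its features are linearly independent. Such designs are dense in $\mathcal M_A^T$, and $S_T$ is lower semicontinuous. We may therefore assume general position, and $T\ge d$, in all upper bounds. Unless stated otherwise, the positive constants $c,C$ depend only on $d$, $p$, $A$ and the norm.

## III. Main Results

### A. A Lower Bound from Nested Clusters

Denote by $S^{(1)}(a^n)=\sum_{y^n}\sup_s\prod_{t\le n}p(y_ta_ts)$ the Shtarkov sum of the scalar features $a_1,\dots,a_n$.

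**Lemma 1.** *For any $a_1,\dots,a_T\in A$,*

$$\sup_{\mathbf x^T\in\mathcal M_A^T}S_T(\mathbf x^T)\ge\sum_{n=1}^{T-d+1}\binom{T-n-1}{d-2}S^{(1)}(a^n).$$

*Proof.* Let

$$\alpha_t=\varepsilon^{T+1-t},\qquad\mathbf v_t=(1,\alpha_t,\dots,\alpha_t^{d-1}),\qquad\mathbf x_t=a_t\mathbf v_t/\|\mathbf v_t\|.\tag{3}$$

Weight vectors correspond to polynomials $q$ of degree less than $d$, through $z_t=a_tq(\alpha_t)/\|\mathbf v_t\|$.

Suppose $y$ has at least $d-1$ sign changes. Let $n=n_1<\dots<n_{d-1}$ be the last $d-1$ indices $t$ with $y_t\ne y_{t+1}$. Put $\rho_i=\sqrt{\alpha_{n_i}\alpha_{n_i+1}}$ and, for $s\neq0$,

$$q(\alpha)=s\|\mathbf e_1\|\,(1\pm\alpha/\rho_1)\prod_{i=2}^{d-1}(1-\alpha/\rho_i).$$

As $\varepsilon\to0$, the ratio $\alpha_t/\rho_i$ tends to $0$ for $t\le n_i$ and to $\infty$ otherwise. Hence $z_t\to a_ts$ for $t\le n$. For one choice of the sign, we also have $y_tz_t\to+\infty$ for all $t>n$. Therefore

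$$\liminf_{\varepsilon\to0}P^*(y)\ge\sup_s\prod_{t\le n}p(y_ta_ts).$$

Each pair $(n,y^n)$ arises from exactly $\binom{T-n-1}{d-2}$ sequences $y$. Summing over $y$ proves the lemma. □

**Theorem 1.** *We have*

$$\liminf_{T\to\infty}\ T^{1/2-d}\sup_{\mathbf x^T\in\mathcal M_A^T}S_T(\mathbf x^T)\ge\frac{J(A)}{2\sqrt2\,\Gamma(d+\frac12)}.$$

*Proof.* Choose $a_1,a_2,\dots\in A$ whose empirical laws converge to $\nu$. The scalar likelihood $P_s(y^n)$ is log-concave in $s$, so $\sup_sP_s\ge\frac12\int|\partial_sP_s|\,ds$. Thus

$$S^{(1)}(a^n)\ge\frac12\int\mathbf E_s\big|\partial_s\log P_s(Y^n)\big|\,ds.$$

For fixed $s$, the score is a sum of independent, bounded, centered variables with total variance $\sum_{t\le n}a_t^2I(a_ts)$. The central limit theorem and Fatou's lemma give $\liminf n^{-1/2}S^{(1)}(a^n)\ge J(\nu)/\sqrt{2\pi}$. Now apply Lemma 1 and the Beta integral estimate

$$\sum_n\binom{T-n-1}{d-2}\sqrt n\sim\frac{\sqrt\pi}{2\,\Gamma(d+\frac12)}\,T^{d-1/2},$$

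and take the supremum over $\nu$. □

For comparison, in a cube or ball one may take $\mathbf x_t=(\alpha_t,\dots,\alpha_t^d)$, the last $d$ sign changes, and $q(\alpha)=\pm(\alpha/\rho_1)\prod_{i=2}^d(1-\alpha/\rho_i)$. Then $z_t\to0$ for $t\le n$, and the same count gives $\sum_n\binom{T-n-1}{d-1}=\binom{T-1}d$. Short features let the expert play a fair coin without spending a parameter on it.

### B. An Upper Bound via Distance to Splittable Sequences

Let $U_1,\dots,U_T$ be independent with distribution function $p$. The hyperplanes $\{z_t=U_t\}$ cut the weight space into the cells

$$K(y)=\{\mathbf w:\ y_t(z_t(\mathbf w)-U_t)>0\text{ for all }t\}.$$

Since $\Pr(\mathbf w\in K(y))=P(y|\mathbf w)$, we can define deterministic quantities

$$\Pi(y)=\Pr(K(y)\ne\emptyset),\qquad\gamma(y)=P^*(y)/\Pi(y)\le1.$$

Fix a vector $\boldsymbol\theta$ outside the span of every $d-1$ features. For a set $B$ of $d$ indices, write $\boldsymbol\theta=\sum_{t\in B}\theta_t\mathbf x_t$ and put $\sigma_t^B=\operatorname{sgn}\theta_t$. Define $\mathbf w_B$ and $Y^B$ by

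$$z_t(\mathbf w_B)=U_t,\qquad Y_t^B=\sigma^B_t\qquad(t\in B),\tag{4}$$

$$Y_t^B=\operatorname{sgn}(z_t(\mathbf w_B)-U_t)\qquad(t\notin B).\tag{5}$$

Almost surely the arrangement is simple, so it has $\sum_{i\le d}\binom Ti$ cells. The cell $K(Y^B)$ is nonempty, and $\mathbf w_B$ is the unique minimizer of $\langle\boldsymbol\theta|\cdot\rangle$ on its closure. These $\binom Td$ cells are therefore distinct. Taking $B$ uniformly at random, we obtain

$$S_T=\mathbf E\sum_{y:\,K(y)\neq\emptyset}\gamma(y)=\binom Td\,\mathbf E\,\gamma(Y^B)+O(T^{d-1}).\tag{6}$$

To bound $\gamma$, we probe a cell with a line. For given $y,\mathbf w,\mathbf u$, put

$$f(b)=-\log P(y|\mathbf w+b\mathbf u),\qquad D(b)=\sum_t|z_t(\mathbf u)|\,g\big(y_tz_t(\mathbf w+b\mathbf u)\big).$$

**Lemma 2.** *We have $\Pi(y)\ge\frac12\int_{\mathbb R}e^{-f(b)}D(b)\,db$.*

*Proof.* For $t$ with $z_t(\mathbf u)\ne0$, consider the point where the line crosses the $t$-th hyperplane. Let $E_t$ be the event that this point satisfies all the other strict inequalities defining $K(y)$. On $E_t$, the cell meets the line in a nonempty interval with this point as an endpoint. Hence at most two of the $E_t$ occur, and $\Pi(y)\ge\frac12\sum_t\Pr(E_t)$. Conditioning on $U_t$ gives

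$$\Pr(E_t)=\int|z_t(\mathbf u)|\,p'(z_t(\mathbf w+b\mathbf u))\prod_{s\ne t}p(y_sz_s(\mathbf w+b\mathbf u))\,db.$$

It remains to use $p'(z)=g(y_tz)\,p(y_tz)$. □

The next lemma fails for features of arbitrary lengths.

**Lemma 3.** *For every $y$, $\ \gamma(y)\le C\,T^{1/4}(1+\Delta(y))^{-3/4}$.*

*Proof.* As $\gamma\le1$, we may assume $\Delta(y)\ge C_1T^{1/3}$ for a large constant $C_1$. Choose $\mathbf w$ with $P(y|\mathbf w)\ge P^*(y)/2$ and all $z_t(\mathbf w)\ne0$.

At least $\Delta(y)$ indices have $y_tz_t(\mathbf w)<0$, and for these $g(y_tz_t(\mathbf w))\ge g(0)$. Every feature has a coordinate of absolute value at least $c$. So for some coordinate vector $\mathbf u$ we have $D_0:=D(0)\ge c\,\Delta(y)$.

By (2), the bound $|z_t(\mathbf u)|\le C$ and the Cauchy–Schwarz inequality,

$$|D'(b)|\le f''(b)=\sum_tz_t(\mathbf u)^2\,\ell''\big(y_tz_t(\mathbf w+b\mathbf u)\big)\le C\sqrt{TD(b)}.$$

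Thus $|\sqrt{D(b)}-\sqrt{D_0}|\le C\sqrt T\,|b|$. For $C_1$ large, it follows that $D_0/4\le D(b)\le4D_0$ whenever $|b|\le\delta:=(TD_0)^{-1/4}$.

On this interval, Taylor's formula gives $f(b)+f(-b)\le2f(0)+C$, and so $e^{-f(b)}+e^{-f(-b)}\ge cP^*(y)$. Lemma 2 now yields

$$\Pi(y)\ge cP^*(y)D_0\delta=cP^*(y)D_0^{3/4}T^{-1/4}.\qquad\square$$

We next use the zone theorem [11]: in an arrangement of $n$ hyperplanes in $\mathbb R^d$, the cells that meet one further hyperplane have $O(n^{d-1})$ faces in total, counting all dimensions. Enclose all vertices of the arrangement in a large simplex. Every unbounded cell with a vertex meets one of its $d+1$ facet hyperplanes. Hence only $O(n^{d-1})$ vertices lie on unbounded cells.

**Lemma 4.** *For every integer $k\ge0$, $\ \Pr(\Delta(Y^B)\le k)\le C(k+1)/T$.*

*Proof.* Assume $k<T$ and fix the $U_t$. Following [4], retain each hyperplane independently with probability $\rho=1/(k+1)$.

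Suppose $\Delta(Y^B)\le k$. Then there is $\mathbf u$ with all $z_t(\mathbf u)\ne0$ such that $Y_t^Bz_t(\mathbf u)>0$ outside a set $E$ of at most $k$ indices. With probability at least $\rho^d(1-\rho)^k\ge\rho^d/e$, we retain all of $B$ and none of $E\setminus B$. In that case the ray $\{\mathbf w_B+b\mathbf u:b>0\}$ meets no retained hyperplane, so $\mathbf w_B$ is a vertex of an unbounded cell.

The expected number of such vertices is at most $C(\rho T)^{d-1}$. So at most $CT^{d-1}/\rho$ sets $B$ have $\Delta(Y^B)\le k$. Divide by $\binom Td$. □

These lemmas already determine the coefficient of $\log T$.

**Theorem 2.** *For every design in general position in $\mathcal M_A$ and every $0\le k\le T$,*

$$\sum_{y:\,\Delta(y)\le k}P^*(y)\le C\Big(\frac{k+1}T\Big)^{1/4}T^{d-1/2}.$$

*In particular, $r_T^*(\mathcal M_A)=(d-\frac12)\log T+O(1)$ and $J(A)<\infty$.*

*Proof.* Formula (6) remains valid with the indicator of $\Delta\le k$ inserted. By Lemmas 3 and 4, the range $2^j\le1+\Delta<2^{j+1}$ contributes at most $CT^{d-3/4}2^{j/4}$. Sum over $j$. The last claim follows from the case $k=T$ and Theorem 1. □

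For the worst designs, then, the Shtarkov sum is carried by sequences at distance $\Theta(T)$ from every splittable sequence. Lemmas 3 and 4 also give

$$\Pr\big(\sqrt T\,\gamma(Y^B)>\lambda\big)\le C\lambda^{-4/3},\tag{7}$$

so the variables $\sqrt T\,\gamma(Y^B)$ are uniformly integrable.

### C. The Precise Constant

*a) The Weight of a Typical Cell:* The *profile* of $\mathbf w$ is the measure $\frac1T\sum_t\delta_{(z_t(\mathbf w),\mathbf x_t)}$ on $\mathbb R\times\mathcal M_A$. We use vague convergence, so features with $|z_t|\to\infty$ disappear in the limit.

Call a nonzero limit profile $m$ *aligned* if its support lies on a line through the origin of $\mathbb R^{1+d}$. For aligned $m$, put

$$\Psi(m)=\frac{\big(\int\|\mathbf x\|^2I(z)\,dm\big)^{1/2}}{\sqrt{2\pi}\int\|\mathbf x\|\,p'(z)\,dm}.$$

For all other $m$, put $\Psi(m)=0$.

**Lemma 5.** *Let the design and $\mathbf w^0$ depend on $T$, and suppose the profile of $\mathbf w^0$ converges to $m\ne0$. If $Y\sim P(\cdot|\mathbf w^0)$, then $(\sqrt T\gamma(Y)-\Psi(m))_+\to0$ in probability.*

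*Proof.* Constants in this proof may depend on $m$. By passing to subsequences, we may assume that the profiles converge weakly on $[-\infty,\infty]\times\mathcal M_A$, to a measure $\bar m$ whose finite part is $m$.

*Step 1: passing to the best expert.* Choose $\hat{\mathbf w}$ with $P(Y|\hat{\mathbf w})\ge(1-1/T)P^*(Y)$. For any $\mathbf w$, round $p(z_t(\mathbf w))$ to

$$\tilde p_t=\frac{\lfloor Tp(z_t(\mathbf w))\rfloor+1}{T+1}.$$

This changes each probability by at most $1/T$, and the resulting product law satisfies $\tilde P\ge P(\cdot|\mathbf w)/e$. It is determined by the position of $\mathbf w$ relative to fewer than $T^2$ hyperplanes. So, as in [8], there are only $O(T^{2d})$ rounded laws.

For each of them, Markov's inequality gives

$$\Pr\Big(\tilde P(Y)\ge\frac{P(Y|\mathbf w^0)}{2e}\Big)\le\sqrt{2e}\sum_y\sqrt{\tilde P(y)P(y|\mathbf w^0)}\le\sqrt{2e}\,e^{-\frac12\sum_t(\tilde p_t-p(z_t(\mathbf w^0)))^2}.$$

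By a union bound, with probability tending to one,

$$\sum_t\big(p(z_t(\hat{\mathbf w}))-p(z_t(\mathbf w^0))\big)^2\le C\log T.$$

Now $p$ is a homeomorphism from $[-\infty,\infty]$ to $[0,1]$. Together with the law of large numbers, this shows that the empirical law of $(z_t(\hat{\mathbf w}),\mathbf x_t,Y_t)$ converges in probability to $\bar m(dz,d\mathbf x)\,p(yz)$. It therefore suffices to prove $\limsup\sqrt T\gamma(y)\le\Psi(m)$ for deterministic $y$ and $\hat{\mathbf w}$ along which this convergence holds.

*Step 2: aligned $m$.* The features in the support of $m$ are collinear. Choose $\mathbf u$ with $|\langle\mathbf u|\mathbf x\rangle|=\|\mathbf x\|$ there, and define $f$ and $D$ from $\hat{\mathbf w}$ and $\mathbf u$. We have

$$\sum_{y=\pm1}p(yz)g(yz)=2p'(z),\qquad\sum_{y=\pm1}p(yz)\ell''(yz)=I(z).$$

The function $\ell''$ is bounded, continuous and vanishes at $+\infty$, and the limit law gives no mass to $yz=-\infty$. Also $g$ is continuous and nonnegative. Hence, uniformly for bounded $\beta$,

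$$\frac{f''(\beta/\sqrt T)}T\to H:=\int\|\mathbf x\|^2I(z)\,dm,\qquad\liminf\frac{D(\beta/\sqrt T)}T\ge2\int\|\mathbf x\|p'(z)\,dm.$$

The average of the two values $e^{-f(\pm\beta/\sqrt T)}$ is then at least $(1-o(1))P^*(y)e^{-H\beta^2/2}$. Lemma 2 and Fatou's lemma give

$$\liminf\frac{\Pi(y)}{\sqrt T\,P^*(y)}\ge\sqrt{\frac{2\pi}H}\int\|\mathbf x\|p'(z)\,dm=\frac1{\Psi(m)}.$$

*Step 3: non-aligned $m$.* There is a linear map $\mathbf h(z,\mathbf x)=(\lambda_jz+\langle\mathbf u_j|\mathbf x\rangle)_{j=1,2}$ that sends two points of the support of $m$ to a basis of $\mathbb R^2$. For $\zeta\in\mathbb R^2$ with $|\zeta|\le T^{-1/2}$, put

$$\mathbf w(\zeta)=\hat{\mathbf w}+\sum_{j=1,2}\zeta_j(\lambda_j\hat{\mathbf w}+\mathbf u_j),\qquad\ell_t(\zeta)=\ell\big(y_tz_t(\mathbf w(\zeta))\big),\qquad F=\sum_t\ell_t.$$

The gradient of $z_t(\mathbf w(\zeta))$ is $\mathbf h_t=\mathbf h(z_t(\hat{\mathbf w}),\mathbf x_t)$. For large $T$,

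$$|\mathbf h_t|\le C(1+|z_t(\hat{\mathbf w})|)\le 2C(1+|z_t(\mathbf w(\zeta))|).$$

By (2), the Hessian of $F$ therefore has norm at most $C(T+F)$. Let $\bar F=\max_\zeta(F(\zeta)+F(-\zeta))$. Since $F\ge0$, Taylor's formula gives $\bar F\le2F(0)+C(T+\bar F)/T$. As $F(0)\le T\log2+1$, we get $\bar F\le2F(0)+C$. So the area $Z$ of the set $\{\zeta:\mathbf w(\zeta)\in K(y)\}$ satisfies

$$\mathbf EZ=\int e^{-F(\zeta)}d\zeta\ge cP^*(y)/T.$$

The probability that both $\mathbf w(\zeta)$ and $\mathbf w(\zeta')$ lie in $K(y)$ is

$$\prod_te^{-\max(\ell_t(\zeta),\ell_t(\zeta'))}\le P^*(y)\,e^{-\frac12\sum_t|\ell_t(\zeta)-\ell_t(\zeta')|}\le P^*(y)\,e^{-cT|\zeta-\zeta'|}.$$

For the last inequality, keep only the indices in small fixed neighborhoods of the two chosen support points. Each neighborhood contains at least $cT$ indices, and $g$ is bounded below on them.

Integrating gives $\mathbf EZ^2\le CP^*(y)/T^3$. Hence $\Pi(y)\ge(\mathbf EZ)^2/\mathbf EZ^2\ge cTP^*(y)$, and $\sqrt T\gamma(y)\to0$. □

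*b) A Design-Independent Identity:* Let $M_1,\dots,M_T$ be independent positive *margins* with continuous distributions. For each $B$, define $\mathbf w_B'$ by $z_t(\mathbf w'_B)=\sigma_t^BM_t$ for $t\in B$, and let

$$N(B)=\#\{t\notin B:\ |z_t(\mathbf w_B')|<M_t\}.$$

**Lemma 6.** *Almost surely, for $0\le j\le T-d$, exactly $\binom{T-1-j}{d-1}$ sets $B$ have $N(B)=j$.*

*Proof.* We first count the sets with $N(B)=0$ in a design of $n\ge d$ features. For a splittable $y$, consider the feasible linear program

$$\text{minimize }\langle\boldsymbol\theta|\mathbf w\rangle\quad\text{subject to }y_tz_t(\mathbf w)\ge M_t\text{ for all }t.$$

It is bounded exactly when $\langle\boldsymbol\theta|\cdot\rangle$ is positive on the cone $\{y_tz_t>0\text{ for all }t\}$. Almost surely every vertex has exactly $d$ tight constraints. A vertex with tight set $B$ is optimal, and then uniquely so, exactly when $y_t=\sigma_t^B$ on $B$. Thus the sets with $N(B)=0$ correspond bijectively to the cones on which $\langle\boldsymbol\theta|\cdot\rangle$ is positive.

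By Cover's formula [5] there are $2\sum_{i\le d-1}\binom{n-1}i$ cones. By the same formula in $\boldsymbol\theta^\perp$, this hyperplane cuts $2\sum_{i\le d-2}\binom{n-1}i$ of them. Half of the rest, namely $\binom{n-1}{d-1}$, lie on its positive side.

Now sum this count over all $n$-element subdesigns:

$$\sum_B\binom{T-d-N(B)}{n-d}=\binom Tn\binom{n-1}{d-1},\qquad d\le n\le T.$$

This triangular system determines the numbers $\#\{B:N(B)=j\}$. The stated values solve it, because

$$\binom{T-1-j}{d-1}\binom{T-d-j}{n-d}=\binom{T-1-j}{n-1}\binom{n-1}{d-1},\qquad\sum_j\binom{T-1-j}{n-1}=\binom Tn.\qquad\square$$

Consequently, along any sequence of designs, $N(B)/T$ converges in law to a variable $W$ with density $d(1-w)^{d-1}$ on $[0,1]$. It satisfies

$$\mathbf E\,W^{-1/2}=\frac{d!\,\sqrt\pi}{\Gamma(d+\frac12)}.\tag{8}$$

*c) The Design Seen from a Random Basis:* Order $B=(b_1,\dots,b_d)$ at random. Let $\mathbf c_t\in\mathbb R^d$ be the coordinates of $\mathbf x_t$ in the basis $\xi_T=(\mathbf x_{b_1},\dots,\mathbf x_{b_d})$, and let $\mu_T=\frac1T\sum_t\delta_{\mathbf c_t}$.

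Measures of mass at most one on $\mathbb R^d$ form a compact metrizable space in the vague topology. So any sequence of designs has a subsequence along which $(\mu_T,\xi_T)$ converges in law, to $(\mu,\xi)$ say, with $\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_d)$. Put $\mathbf x(\mathbf c)=\sum_ic_i\boldsymbol\xi_i$. On the support of $\mu$ we have $\|\mathbf x(\mathbf c)\|\in A$, so this support avoids the origin.

Let $\kappa=\mu(\mathbb R^d)$. When $\kappa>0$, let $\nu$ be the law of $\|\mathbf x(\mathbf c)\|$ under $\mu/\kappa$. Let $\mathcal E$ be the event that $\kappa>0$ and $\mu$ is supported on a line through the origin.

**Lemma 7.** *Almost surely on $\mathcal E$, this line is a coordinate axis $\mathbb R\mathbf e_i$. Conditionally on $\mathcal E$, $i$, $\kappa$ and $\nu$, the length $\|\boldsymbol\xi_i\|$ has law $\nu$.*

*Proof.* Fix $i$. For $\mathbf c$ with $c_i\ne0$, let $L_{\mathbf c}$ be the linear map that sends $\mathbf c$ to $\mathbf e_i$ and fixes $\mathbf e_j$ for $j\neq i$. Let $\xi'$ be $\xi$ with $\boldsymbol\xi_i$ replaced by $\mathbf x(\mathbf c)$. Then

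$$\tau(\mu,\xi,\mathbf c)=(L_{\mathbf c}\mu,\ \xi',\ L_{\mathbf c}\mathbf e_i)$$

is a continuous involution of the locally compact space of triples with $c_i\ne0$.

On the triple $(\mu_T,\xi_T,\mathbf c_t)$, the map $\tau$ simply exchanges $b_i$ and $t$. It therefore preserves the measure $\mathbf E[\delta_{(\mu_T,\xi_T)}\otimes\mu_T]$ restricted to $\{c_i\ne0\}$. Testing against continuous functions of compact support shows that it also preserves the limit $\mathbf E[\delta_{(\mu,\xi)}\otimes\mu]$ there.

Under the limit measure, $\mathbf c\in\operatorname{supp}\mu$ almost everywhere. Applying $\tau$ gives $\mathbf e_i\in\operatorname{supp}\mu$ almost everywhere. So, almost surely, $\mu\{c_i\ne0\}>0$ implies $\mathbf e_i\in\operatorname{supp}\mu$. On $\mathcal E$ the premise holds for some $i$, which proves the first claim.

Moreover, $\tau$ preserves $\mathcal E$, $\kappa$ and $\nu$, and replaces $\|\boldsymbol\xi_i\|$ by $\|\mathbf x(\mathbf c)\|$. Let $\mathcal E_i$ be the part of $\mathcal E$ on which the axis is $\mathbb R\mathbf e_i$. For measurable $G\ge0$, invariance gives

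$$\mathbf E\big[1_{\mathcal E_i}\,\kappa\,G(\kappa,\nu,\|\boldsymbol\xi_i\|)\big]=\mathbf E\Big[1_{\mathcal E_i}\,\kappa\int G(\kappa,\nu,a)\,\nu(da)\Big].$$

This is the second claim. □

We can now prove the main result.

**Theorem 3.** *Let $d\ge2$, let $p$ satisfy the assumptions of Section II, and let $A\subset(0,\infty)$ be nonempty and compact. Then, for any norm, (1) holds as $T\to\infty$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, take designs in general position along which $S_T/T^{d-1/2}$ tends to the largest possible limit point. Pass to a subsequence as above. By Skorokhod's representation, we may assume $(\mu_T,\xi_T)\to(\mu,\xi)$ almost surely. We use the same independent vector $\mathbf U=(U_{b_1},\dots,U_{b_d})$ for every $T$.

*The limit profile.* We have $z_t(\mathbf w_B)=\langle\mathbf c_t|\mathbf U\rangle$. Since $p'$ is bounded,

$$\Pr(|\langle\mathbf c|\mathbf U\rangle|\le L)\le CL/|\mathbf c|.\tag{9}$$

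Thus the mass of $\mu_T$ that escapes to infinity does not affect the limit profile. The profile of $\mathbf w_B$ converges in probability to the image $m$ of $\mu$ under $\mathbf c\mapsto(\langle\mathbf c|\mathbf U\rangle,\mathbf x(\mathbf c))$. Along a further subsequence, it converges almost surely.

By (5), the conditional mean of $\Delta(Y^B)$ given $B$ and $\mathbf U$ is at most $d+\sum_tp(-|z_t(\mathbf w_B)|)$. On $\{\kappa=0\}$ this is $o(T)$. Lemma 4 therefore forces $\kappa>0$ almost surely.

*The limit weight.* Given $B$ and $\mathbf U$, the law of $Y^B$ is $P(\cdot|\mathbf w_B)$ conditioned on the $d$ labels in (4). The conditioning event has probability at least $\prod_ip(-|U_{b_i}|)$, which does not depend on $T$. So Lemma 5 applies to $Y^B$, and with (7) it gives

$$\limsup\sqrt T\,\mathbf E\gamma(Y^B)\le\mathbf E\Psi(m).$$

Outside $\mathcal E$, the support of $\mu$ contains linearly independent points $\mathbf c,\mathbf c'$. Alignment of $m$ would require

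$$\frac{|\langle\mathbf c|\mathbf U\rangle|}{\|\mathbf x(\mathbf c)\|}=\frac{|\langle\mathbf c'|\mathbf U\rangle|}{\|\mathbf x(\mathbf c')\|},$$

which has probability zero. So $\Psi(m)=0$ almost surely there.

On $\mathcal E_i$, put $s=U_{b_i}/\|\boldsymbol\xi_i\|$. Then $m$ is aligned with $|z|=|s|\,\|\mathbf x\|$ on its support, and

$$\Psi(m)=\frac1{\sqrt{2\pi\kappa}}\cdot\frac{\big(\int a^2I(as)\,\nu(da)\big)^{1/2}}{\int a\,p'(as)\,\nu(da)}.$$

By Lemma 7, the last denominator is exactly the conditional density of $s$. Hence

$$\mathbf E\Psi(m)=\mathbf E\Big[1_{\mathcal E}\frac{J(\nu)}{\sqrt{2\pi\kappa}}\Big]\le\frac{J(A)}{\sqrt{2\pi}}\,\mathbf E\big[1_{\mathcal E}\,\kappa^{-1/2}\big].\tag{10}$$

*The cluster mass.* Apply Lemma 6 with $M_t=\|\mathbf x_t\|V_t$, where the $V_t$ are independent and uniform on $(0,1)$. Again use the same $V_{b_1},\dots,V_{b_d}$ for every $T$. Given these and $B$, the indices $t\notin B$ are counted in $N(B)$ independently, with probabilities $(1-|z_t(\mathbf w_B')|/\|\mathbf x_t\|)_+$, where

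$$z_t(\mathbf w_B')=\sum_jc_{t,j}\,\sigma_{b_j}^B\|\mathbf x_{b_j}\|V_{b_j}.$$

Large $\mathbf c_t$ are negligible, as in (9). On $\mathcal E_i$, the remaining mass $\kappa$ concentrates on the $i$-th axis, where $|z_t(\mathbf w_B')|/\|\mathbf x_t\|=V_{b_i}$. So on $\mathcal E_i$,

$$N(B)/T\to\kappa\,(1-V_{b_i})\quad\text{in probability}.$$

On the whole probability space, $N(B)/T$ converges in law to $W$. Apply both limits to the function $\min(L,w^{-1/2})$ and let $L\to\infty$. Since $\mathbf E(1-V_{b_i})^{-1/2}=2$, we obtain

$$2\,\mathbf E\big[1_{\mathcal E}\,\kappa^{-1/2}\big]\le\mathbf E\,W^{-1/2}.\tag{11}$$

Combining (6), (8), (10) and (11),

$$\limsup\frac{S_T}{T^{d-1/2}}\le\frac1{d!}\cdot\frac{J(A)}{\sqrt{2\pi}}\cdot\frac{d!\,\sqrt\pi}{2\,\Gamma(d+\frac12)}=\frac{J(A)}{2\sqrt2\,\Gamma(d+\frac12)}.\qquad\square$$

**Corollary 1.** *Let $\mathcal M$ be the unit sphere of any norm, or the set $\{1\}\times\mathbb R^{d-1}$ of all features with an intercept, or the curve $\{(1,\alpha,\dots,\alpha^{d-1}):\alpha\in[0,1]\}$. For logistic and probit experts,*

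$$r_T^*(\mathcal M)=\Big(d-\frac12\Big)\log T+\log\frac\pi{2\sqrt2\,\Gamma(d+\frac12)}+o(1).$$

*Proof.* For spheres, take $A=\{1\}$. The Shtarkov sum is invariant under invertible linear maps of the features. Shrinking the last $d-1$ coordinates therefore moves any design with an intercept onto the unit sphere of the maximum norm without changing its regret. This gives the upper bound in the other two cases. For the maximum norm, the design (3) with $a_t=1$ lies on the stated curve, which gives the lower bound. □

## References

[1] D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 12:1454–1508, 2007.

[2] H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. *arXiv:2608.02507*, 2026.

[3] K. L. Clarkson. A bound on local minima of arrangements that generalizes the upper bound theorem. *Discrete Comput. Geom.*, 10:427–433, 1993.

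[4] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[5] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14:326–334, 1965.

[6] J. G. Dowty. Volumes of logistic regression models with applications to model selection. *arXiv:1408.0881*, 2014.

[7] M. Drmota, P. Jacquet, and W. Szpankowski. Sharp minimax regret for general classes with unbounded weights. *arXiv:2612.12938*, 2026.

[8] M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Minimax regret with unbounded weights. In *ISIT*, pages 2305–2310, 2024.

[9] M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Precise regularized minimax regret with unbounded weights. 2025.

[10] M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Phase transition of regret for logistic regression with large weights. In *ALT*, PMLR 313:1–28, 2026.

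[11] H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM J. Comput.*, 22:418–429, 1993.

[12] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.

[13] J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. *arXiv:2410.21621*, 2024.

[14] J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 42:40–47, 1996.

[15] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):3–17, 1987.
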